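# Stochastic Approximation Without an Accumulator: How Many Parallel Runs Does the GI/G/1 Queue Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

L'Ecuyer, Giroux and Glynn found that stochastic approximation with a fixed number of customers per iteration may miss the steady-state optimum of a GI/G/1 queue, but that perturbation analysis succeeds if its accumulator is carried between iterations. We ask whether a better estimator could do without the accumulator. The decision variable is the scale of the service times, and the objective is the mean sojourn time plus a convex cost. We allow any time-homogeneous update rule, subject to mild regularity conditions, that uses the current waiting times of $m$ independent runs and $t$ new customers from each. The rule may know the service-time law and the cost, but not the interarrival law.

If the service-time transform is rational of degree $k$, the least $m$ that guarantees convergence for all admissible interarrival laws, costs, starting points and step-size constants is exactly $k$. An explicit determinant rule works with $k$ runs and $t=1$. With fewer runs, no rule works for any fixed $t$. For bounded service times, no fixed $m$ and $t$ suffice. In both cases, the worst-case bias of a derivative estimator that uses $T$ interarrival times cannot decay faster than exponentially in $T$, even when exact stationary samples are free.

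## I. Introduction

Stochastic approximation (SA) optimizes a simulated system by alternating short stretches of simulation with small changes of the parameter. For a steady-state objective, a short stretch sees only part of the effect of the parameter. L'Ecuyer, Giroux and Glynn [12] (see also [13]) studied this difficulty for the GI/G/1 queue. Their convergence theorems for finite differences, likelihood ratios (LR) and infinitesimal perturbation analysis (IPA) require the simulation length to tend to infinity, with one exception. If the IPA accumulator, a single real number, is passed from each iteration to the next, a fixed length is enough [12, Proposition 7].

The failures exhibited in [12] concern particular estimators. They leave open whether some other function of the same data would work. There is reason to hope so. The queue is not restarted between iterations, so its state becomes stationary at no cost. Moreover, SA needs only an update whose mean has the sign of the derivative.

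We settle the question for two classes of service-time laws. Call a rule *memoryless* if it does not change with the iteration number and retains only the parameter and the current waiting time in each of $m$ independent runs. The same rule must serve for all admissible interarrival laws, as the estimators of [12] do. Section II gives the precise conditions.

When the service-time transform is rational of degree $k$, as it is for a phase-type law, $k$ runs are necessary and sufficient. Within this class, a single-run memoryless algorithm therefore exists only for exponential service. For a mixture of two exponentials, one customer from each of two runs is enough, whereas no fixed number of customers from one run is. For bounded service times, including deterministic ones, no finite number of runs is enough, even for arrivals arbitrarily close to Poisson. So the exception found in [12] cannot in general be extended to fixed-length memoryless algorithms.

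Related work on this optimization problem gives positive results. Fu [8] updates after regenerative cycles, and Chong and Ramadge [7] treat IPA with general update times. Chen, Liu and Hong [6] use logarithmically growing lengths and carry the age of the busy period. Che, Dong and Tong [5] and Li, Liang, Chen and Zhang [14] obtain convergence rates with one transition per iteration. They assume that the gradient is the stationary mean of a known function of the state, which [5] arranges by appending the IPA derivative to the state. The unbiased estimators of Wang and Rhee [16] use coupled runs of random length. Our results show that the state augmentation in this approach cannot in general be dropped. We know of no earlier lower bound over all fixed-length rules for this queue. The impossibility results of [2] concern detecting stationarity, whereas ours hold when stationarity is granted.

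Several ingredients come from elsewhere. Whitt [17] studied GI/M/1 queues that share an equilibrium distribution but have different dynamics, and we use families of this kind. The mean of a statistic of $T$ independent observations is a polynomial of degree at most $T$ in their law, an observation that goes back to Halmos [10]. Casalaina-Martin, Frongillo, Morgan and Waggoner [4] turned it into lower bounds for identification functions by examining level sets. This is the closest precedent for our method. Counting degrees does not suffice here, since $t$ is arbitrary and the stationary law is not polynomial in the input law. Using independent replications to estimate a positive multiple of a derivative is an idea of Glynn [9], who used whole regenerative cycles.

Section II defines the algorithms and relates their convergence to their stationary mean. Section III states the results, and Section IV lists what remains open. Appendix I proves the convergence criterion, and Appendix II contains the main proofs.

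## II. The queue and the algorithms

### A. *The optimization problem*

Service times are $\theta Z_i$, where $\theta\in\Theta=[\ell,u]$, $0<\ell<u$, and the $Z_i>0$ are i.i.d. with law $B$. We assume that $B$ has a finite exponential moment. Interarrival times $\nu_i$ are i.i.d. and independent of the $Z_i$. We write $A$ both for their law and for their density, and a hat denotes a Laplace transform. We call $A$ *admissible* if it has a density of bounded variation on $\mathbb R$, finite moments of all orders, and mean larger than $uEZ$.

Let $w(\theta)$ be the steady-state mean sojourn time. The objective is
$$\alpha(\theta)=w(\theta)+C(\theta),$$
where the *cost* $C$ is strictly convex and twice continuously differentiable. An example is $C(\theta)=C_1/\theta$, used in the experiments of [12]. We add a subscript $A$ when the interarrival law matters.

Put $X_i=\theta Z_i-\nu_i$ and $S_n=X_1+\dots+X_n$. By Spitzer's formula [1, Chapter VIII], the mean wait of customer $T+1$ in an initially empty queue is $\sum_{n\le T}E[S_n^+]/n$. Since $S_n$ has no atoms, letting $T\to\infty$ and differentiating gives
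$$w'(\theta)=EZ+\sum_{n\ge1}E[Z_1;\,S_n>0].\tag{1}$$
The terms decay geometrically, uniformly on $\Theta$, by Chernoff's bound. Thus $w'$ is continuous and non-decreasing, and $\alpha$ has a unique minimizer $\theta^*$ in $\Theta$.

### B. *Memoryless rules*

We simulate $m$ copies of the queue, initially empty and driven by independent inputs. At the start of iteration $n$, the vector $x_n\in[0,\infty)^m$ holds the waiting time of the next customer in each run. Each run is advanced by $t$ customers at parameter $\theta_n$, through Lindley's recursion $W\mapsto(W+\theta_nZ-\nu)^+$. Let $\omega_n$ consist of the $mt$ pairs $(Z,\nu)$ so used, together with fresh uniform random numbers. The update is
$$\theta_{n+1}=\pi_\Theta(\theta_n-\gamma_nY_n),\qquad Y_n=f(\theta_n,x_n,\omega_n),\qquad\gamma_n=\gamma_0/n,\tag{2}$$
where $\pi_\Theta$ is the projection on $\Theta$.

Let $F_A(\theta,x)=E f(\theta,x,\omega)$. A measurable function $f$ is an *$(m,t)$-rule* if, for each admissible $A$, there is a constant $K$ such that for all $\theta,\theta',x$,
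$$E f(\theta,x,\omega)^2\le K(1+|x|)^K,\qquad |F_A(\theta,x)-F_A(\theta',x)|\le K|\theta-\theta'|(1+|x|)^K.\tag{3}$$
The rule may depend on $B$ and $C$ in any way, and it may be discontinuous in the data. It may not depend on $A$, since otherwise one could take $f=\theta-\theta^*$.

Examples include IPA with the accumulator reset at each iteration, truncated LR estimators whose score has a finite fourth moment, and finite differences with a fixed increment computed from the current state. Estimators that restart from an empty queue are rules that ignore $x$.

We say that a rule *solves* $A$ if $\theta_n\to\theta^*$ in probability for every $\theta_1\in\Theta$ and every $\gamma_0>0$. This is the guarantee that [12, Proposition 7] gives for IPA with its accumulator.

### C. *The mean field*

Let $\mu_{\theta,A}$ be the stationary waiting-time law. The *mean field* of a rule is
$$M_A(\theta)=\int F_A(\theta,x)\,\mu_{\theta,A}^{\otimes m}(dx).$$

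**Proposition 1.** *Fix an admissible $A$ and an $(m,t)$-rule.*

*(a) If $(\theta-\theta^*)M_A(\theta)>0$ for all $\theta\ne\theta^*$, then $\theta_n\to\theta^*$ almost surely, for all $\theta_1$ and $\gamma_0$.*

*(b) If $\theta^*\in(\ell,u)$ and $M_A(\theta^*)\neq0$, there is an $r>0$ such that $\liminf|\theta_n-\theta^*|\ge r$ almost surely, for all $\theta_1$ and $\gamma_0$.*

*(c) If $M_A(\theta_0)=0$ and $\theta_0$ lies strictly between $\theta_1$ and $\theta^*$, then, with probability $1-O(\gamma_0)$ as $\gamma_0\to0$, all iterates stay on the same side of $\theta_0$ as $\theta_1$.* ∎

Hence a rule does not solve $A$ if, at some $\theta_0\in(\ell,u)$,
$$\text{exactly one of }M_A(\theta_0)\text{ and }\alpha_A'(\theta_0)\text{ is zero.}\tag{4}$$

## III. The number of runs

### A. *Service times of finite degree*

We say that $B$ has *degree $k$* if
$$Ee^{zZ}=p(z)/q(z)\qquad(\operatorname{Re}z\le0),$$
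where $p(z)=\sum p_jz^j$ and $q(z)=\sum q_jz^j$ are coprime real polynomials, $p_0=q_0=1$, and $\deg p<\deg q=k$. The zeros $\lambda_1,\dots,\lambda_k$ of $q$ have positive real parts. Every phase-type law on $(0,\infty)$ has finite degree. The Erlang-$k$ law and a mixture of $k$ different exponentials have degree $k$. Degree one means exponential.

It is classical [15] that
$$\Psi(z)=q(\theta z)-p(\theta z)\hat A(z)$$
has exactly $k$ zeros $s_1,\dots,s_k$ in $\operatorname{Re}z>0$, and that these *roots* determine $\mu_{\theta,A}$ (Proposition 6). We call $(\theta,A)$ *regular* if the roots are simple and $(q/p)'(\theta s_i)\ne0$ for all $i$. For each $\theta$, every admissible $A$ can be made regular by an arbitrarily small relative change of its density (Proposition 7).

### B. *A rule with $k$ runs*

For $y>0$, define
$$G(y;\nu)=\sum_{j=0}^k\theta^j\,\frac{q_jy^{k-j}-p_j\,((y-\nu)^+)^{k-j}}{(k-j)!},$$
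$$H(y;\nu)=-\frac1y\sum_{j=1}^kj\theta^{j-1}\,\frac{q_jy^{k+2-j}-p_j\,((y-\nu)^+)^{k+2-j}}{(k+2-j)!},$$
where $p_k=0$. Take one customer from each of $k$ runs. In run $a$, let $U_a$ be that customer's sojourn time, $\nu_a$ the time until the next arrival, and $\xi_a$ an independent $U(0,1)$ variable. Put
$$\Gamma(\varepsilon)=U_1\cdots U_k\,\det\Big[(G+\varepsilon H)\big(\xi_aU_a+(1-\xi_b)U_b;\ \nu_a\big)\Big]_{a,b=1}^k,$$
and let
$$Y=\operatorname{sign}\Big(\prod_jp(\lambda_j)\Big)\,\Big\{(C'(\theta)+EZ)\,\Gamma(0)+\Gamma'(0)\Big\}.\tag{5}$$

**Proposition 2.** *Let $B$ have degree $k$, and let $C$ be any cost. Then (5) is a $(k,1)$-rule. For every admissible $A$, its mean field is $M_A(\theta)=\chi_A(\theta)\alpha_A'(\theta)$ with $\chi_A>0$ on $\Theta$. Consequently $\theta_n\to\theta^*$ almost surely, for all $\theta_1$ and $\gamma_0$.* ∎

For exponential service with mean $\theta$, the rule becomes
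$$Y=\tfrac12U^2+C'(\theta)\,U\,\big(\min(U,\nu)-\theta\big).$$
It optimizes every admissible GI/M/1 queue from a single run. As a check, take Poisson arrivals of rate one. Then $E[U^2]/2=\theta^2/(1-\theta)^2$ and $E[U(\min(U,\nu)-\theta)]=\theta^2$, so that $M(\theta)=\theta^2\alpha'(\theta)$.

### C. *Fewer runs do not suffice*

**Proposition 3.** *Let $B$ have degree $k$, let $\theta_0\in(\ell,u)$, and let $A_0$ be admissible with $(\theta_0,A_0)$ regular. Let $C$ be a cost for which $\theta_0$ is optimal under $A_0$, for example $C(\theta)=\theta_0^2w'_{A_0}(\theta_0)/\theta$. Then, for every $m<k$, every $t$, every $(m,t)$-rule and every $\delta>0$, there is an admissible $A$ with $|A-A_0|\le\delta A_0$ for which (4) holds. In particular, the rule does not solve $A$.* ∎

Together, Propositions 2 and 3 show that the degree of $B$ is the least $m$ such that, for every cost, some memoryless rule with $m$ runs solves all admissible $A$. A mixture of two exponentials satisfies the service-time assumptions of [12]. For that law, IPA with its accumulator succeeds with $m=t=1$, while every $(1,t)$-rule fails for some $A$ under the cost in Proposition 3.

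The proof moves $A$ while holding the roots fixed. This is a linear constraint, and it freezes the stationary law. The mean field then becomes a polynomial in $A$, while $\alpha'$ is a nonzero constant plus a sum of $k$ reciprocals of affine functions of $A$. A polynomial that vanishes wherever $\alpha'$ does must involve all $k$ roots in its leading term. On the other hand, the stationary law is a linear combination of an atom and $k$ exponential densities. After denominators are cleared, each term of the mean field depends non-polynomially on at most $m$ roots. We show that, for $m<k$, these two facts force the mean field to vanish identically.

### D. *Bounded service times*

A bounded service time behaves as if it had infinite degree.

**Proposition 4.** *Let $Z$ be bounded and let $\theta_0\in(\ell,u)$. The following holds for all but countably many $\lambda\in(0,1/(uEZ))$. Let $A_0$ be exponential with rate $\lambda$, and let $C$ be a cost for which $\theta_0$ is optimal under $A_0$. Then the conclusion of Proposition 3 holds for every $m\ge1$.* ∎

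### E. *Bias and simulation length*

The factor $\chi_A$ in Proposition 2 cannot be removed, whatever the number of runs.

**Proposition 5.** *Let $B$ have finite degree or bounded support, and let $\theta_0\in(\ell,u)$. There are a segment $\{A_\tau:|\tau|\le1\}$ of admissible laws, all with the same stationary waiting-time law at $\theta_0$, and a constant $K$, such that the following hold for all $T\ge1$.*

*(a) Let $Y$ be a function of $T$ interarrival times and of an independent random element whose law does not depend on $\tau$. This element may contain any number of service times and stationary waiting times. If $Y$ is integrable for each $\tau$, then*
$$\max_{|\tau|\le1}\big|E_\tau Y-w'_{A_\tau}(\theta_0)\big|\ge e^{-KT}.$$

*(b) The IPA derivative of the sojourn time of customer $T+1$ in an initially empty queue has absolute bias at most $Ke^{-T/K}$ on the segment.* ∎

Part (a) can be applied separately at each iteration, so it also covers memoryless estimators that are allowed to change with $n$. To make their steady-state bias $O(n^{-a})$ uniformly on the segment, for some $a>0$, a simulation length of order $\log n$ is necessary and sufficient.

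## IV. Conclusion

For service times of degree $k$, the IPA accumulator can be replaced by $k-1$ additional runs and by no fewer. For bounded service times, no fixed number of runs replaces it. Longer iterations of fixed length change neither statement.

These lower bounds concern time-homogeneous rules and independent runs at a common parameter value. They do not cover regenerative algorithms, whose iterations have unbounded length, and they do not quantify the error in $\theta$. The rule (5) shows that the threshold is attained, but we make no claim about its efficiency. We do not know whether every service-time law with a non-rational transform requires infinitely many runs, or whether a finite-state memory could replace the accumulator.

## Appendix I. The convergence criterion

We use the Poisson equation as in [3], followed by a crossing argument in the spirit of [11]. Here $A$ is fixed, and $K$ denotes constants that do not depend on $\theta$, $n$ or $\gamma_0$.

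**PROOF of Proposition 1.** Choose $\sigma>0$ with $Ee^{2\sigma(uZ-\nu)}<1$. Put $\rho=Ee^{\sigma(uZ-\nu)}<1$, $V(x)=\exp(\sigma\sum_ax^a)$ and $\|g\|=\sup|g|/V$. Each run is dominated by the queue with parameter $u$ and the same inputs. Hence $\sup_nEV(x_n)^2\le K$ and, by (3), $\sup_nEY_n^2\le K$.

*The Poisson equation.* Let $P_\theta$ advance every run by one customer, and let $Q_\theta=P_\theta^t$. After $n$ customers, a run started from $x^a$ is in state $\max(x^a+S_n,W^0)$, where $W^0$ is the state reached from zero with the same inputs. The chains started from $x$ and from $0$ therefore differ only if some coordinate of the former equals its $x^a+S_n$. Summing over the independent runs gives
$$|P_\theta^ng(x)-P_\theta^ng(0)|\le K\rho^n\|g\|V(x).$$

Given $Z$, replacing $\theta$ by $\theta'$ translates the density of $X$ by $(\theta'-\theta)Z$. This changes it in $L^1$ by at most $|\theta-\theta'|Z$ times the total variation of $A$. Since $X\le uZ$, it follows that $\|Q_\theta-Q_{\theta'}\|\le K|\theta-\theta'|$.

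On the space of functions with $\|g\|<\infty$ and $g(0)=0$, define $\tilde Q_\theta g=Q_\theta g-Q_\theta g(0)$. Then $\|\tilde Q_\theta^n\|\le K\rho^n$. By the resolvent identity and (3),
$$g_\theta=(\mathrm{Id}-\tilde Q_\theta)^{-1}\big(F(\theta,\cdot)-F(\theta,0)\big)$$
is bounded and Lipschitz in $\theta$ for the norm $\|\cdot\|$. The function $F(\theta,\cdot)-g_\theta+Q_\theta g_\theta$ is constant. Integrating against the stationary law identifies the constant as $M(\theta)$. In particular, $M$ has a Lipschitz constant $L$.

*The noise.* We can now write $\epsilon_n=Y_n-M(\theta_n)$ as
$$\begin{aligned}\epsilon_n={}&\big[Y_n-F(\theta_n,x_n)+g_{\theta_n}(x_{n+1})-Q_{\theta_n}g_{\theta_n}(x_n)\big]\\&+\big[g_{\theta_n}(x_n)-g_{\theta_{n+1}}(x_{n+1})\big]+\big[g_{\theta_{n+1}}(x_{n+1})-g_{\theta_n}(x_{n+1})\big].\end{aligned}$$
Let $\delta_j$ be the maximum of $|\sum_{n_1\le n<n_2}\gamma_n\epsilon_n|$ over $2^j\le n_1<n_2\le2^{j+1}$. The first bracket is a martingale difference with bounded second moment, and we apply Doob's inequality. For the second, we sum by parts and use $E\max_{n\le2^{j+1}}V(x_n)\le K2^{j/2}$. The third has mean absolute value at most $K\gamma_n$. Thus
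$$E\delta_j\le K\gamma_0(1+\gamma_0)2^{-j/2},\tag{6}$$
and $\sum\gamma_n\epsilon_n$ converges almost surely.

*Crossings.* Suppose that $M>0$ on $[\theta^-,\theta^+]\subset(\ell,u]$, with $\theta^-<\theta^+$. Whenever $\theta_{n+1}>\ell$, we have $\theta_{n+1}\le\theta_n-\gamma_nM(\theta_n)-\gamma_n\epsilon_n$. Since $\sum\gamma_n=\infty$, the iterates almost surely do not remain in this interval forever. An upcrossing between times $n_1$ and $n_2$, with the intermediate iterates inside the interval, requires
$$\theta^+-\theta^-\le\gamma_{n_1}\max|M|+\Big|\sum_{n_1\le n<n_2}\gamma_n\epsilon_n\Big|.$$
So there are almost surely finitely many upcrossings. Symmetric statements hold where $M<0$.

(a) If $\theta^*<u$, apply these facts to $[\theta^*+r,u]$ and $[\theta^*+r,\theta^*+2r]$ for small $r$. They give $\limsup\theta_n\le\theta^*+2r$. The lower limit is handled symmetrically.

(b) Suppose that $M>0$ on $[\theta^*-2r,\theta^*+2r]\subset(\ell,u)$; the other sign is symmetric. The iterates lie outside this interval infinitely often. Infinitely many visits to $[\theta^*-r,\theta^*+r]$ would therefore produce infinitely many upcrossings of $[\theta^*-2r,\theta^*-r]$ or of $[\theta^*+r,\theta^*+2r]$.

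(c) Suppose that $\theta_1>\theta_0$ and $\gamma_0L\le0.1$. Put $e_n=\theta_n-\theta_0$ and $r_j=(0.8)^je_1$. Since $0.8>2^{-1/2}$, (6) shows that, with probability $1-O(\gamma_0)$, we have $\delta_j\le0.1r_j$ for all $j$. On this event, we claim that $e_{2^j}\ge r_j$ implies $e_n\ge r_{j+1}$ for $2^j\le n\le2^{j+1}$.

Otherwise, let $n_2$ be the first index in this range with $e_{n_2}<r_{j+1}$, and let $n_1<n_2$ be the last with $e_{n_1}\ge r_j$. The projection at $u$ is inactive between these times. Using $|M(\theta_n)|\le L|e_n|$, we get
$$e_{n_2}\ge(1-L\gamma_{n_1})e_{n_1}-Lr_j\sum_{n_1<n<n_2}\gamma_n-\delta_j\ge(1-\gamma_0L)r_j-\delta_j\ge r_{j+1},$$
a contradiction. By induction, $e_n>0$ for all $n$. ∎

## Appendix II. Proofs of the main results

### A. *Transforms and interpolation*

Let $W$ be the stationary waiting time, independent of $X$. Define
$$\phi(z)=Ee^{zX},\qquad\Pi(z)=Ee^{zW},\qquad J(z)=1-Ee^{-z(W+X)^-},$$
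where $y^-=\max(-y,0)$. Choose $\sigma>0$ with $\phi(2\sigma)<1$, so that $|\phi|<1$ on $0<\operatorname{Re}z\le2\sigma$. Spitzer's identity [1, Chapter VIII] reads
$$\Pi(z)=\exp\sum_{n\ge1}n^{-1}E[e^{zS_n}-1;\,S_n>0].$$
For $\operatorname{Re}z\le2\sigma$, the $n$-th expectation is at most $2\phi(2\sigma)^n$ in modulus. Hence $\Pi$ and $1/\Pi$ are bounded and holomorphic on $\operatorname{Re}z<2\sigma$.

Since $P(W+X<0)>0$, the function $J$ is holomorphic and zero-free on $\operatorname{Re}z>0$, and positive for real $z>0$. Both $J$ and $1/J$ are bounded on $\operatorname{Re}z\ge\sigma$. Lindley's equation and the identity $e^{zy}=e^{zy^+}+e^{-zy^-}-1$ give
$$\Pi(z)(1-\phi(z))=J(z),\qquad0<\operatorname{Re}z<2\sigma.\tag{7}$$

When $B$ has finite degree or bounded support, $\eta(z)=1/Ee^{zZ}$ extends meromorphically to $\mathbb C$. For a given $\theta$, put
$$\psi_A(z)=\eta(\theta z)-\hat A(z),\qquad c(z)=\eta'(\theta z)/z.$$

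We also use an interpolation fact. The functions $y^je^{-zy}$, for distinct pairs $(j,z)$, are linearly independent on every interval. Therefore finitely many values and derivatives of $\hat D$ can be prescribed arbitrarily, with $D$ a complex smooth function compactly supported in a given open interval.

The next proposition is essentially classical [15].

**Proposition 6.** *Let $B$ have degree $k$ and let $A$ be admissible. Then $\Psi$ has exactly $k$ zeros $s_i$ in $\operatorname{Re}z>0$, counted with multiplicity, and $p(\theta s_i)\ne0$. With $R(z)=\prod_i(1-z/s_i)$,*
$$\Psi=RJ,\qquad\Pi(z)=q(\theta z)/R(z).\tag{8}$$
*If the roots are simple and $\Lambda(z)=q'(\theta z)-p'(\theta z)\hat A(z)$, then*
$$w'(\theta)-EZ=\sum_i\frac{\Lambda(s_i)}{s_i\Psi'(s_i)}+q_1=\sum_i\frac{c(s_i)}{\psi_A'(s_i)}+q_1,\tag{9}$$
*and the two sums are positive. Equivalently, $w'(\theta)$ is $p_1$ plus either sum.*

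PROOF. By (7), the function $q(\theta z)/\Pi(z)$ on $\operatorname{Re}z<2\sigma$ and the function $\Psi/J$ on $\operatorname{Re}z>0$ agree on the common strip. They define an entire function of size $O(1+|z|^k)$, hence a polynomial. It equals $1$ at zero, has no zeros in $\operatorname{Re}z<2\sigma$, and has degree $k$, as one sees by letting $z\to-\infty$. This proves the count and (8). If $p(\theta s_i)=0$, then also $q(\theta s_i)=0$, which coprimality excludes.

From (8), $EW=\theta q_1+\sum_i1/s_i$. Implicit differentiation gives $ds_i/d\theta=-s_i\Lambda(s_i)/\Psi'(s_i)$. At a root, $\Psi'=p(\theta s_i)\psi_A'$ and $\Lambda=p(\theta s_i)\eta'(\theta s_i)$. This proves (9). The sums are positive because $w'\ge EZ$ by (1) and $q_1=-\sum_j1/\lambda_j<0$. Finally, $EZ=p_1-q_1$. ∎

**Proposition 7.** *Let $B$ have degree $k$, and fix $\theta$ and an admissible $A$. There are admissible $A_n$ and numbers $\delta_n\to0$ such that $|A_n-A|\le\delta_nA$, each $(\theta,A_n)$ is regular, and the roots for $A_n$ converge to those for $A$.*

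PROOF. A density of bounded variation is bounded away from zero on some open interval $\mathcal I$. Choose tuples $s^{(n)}\to(s_1,\dots,s_k)$ of distinct points, closed under conjugation and avoiding the finitely many zeros of $c$.

By interpolation, there are $k+1$ real smooth functions compactly supported in $\mathcal I$ on whose complex span the functionals $\hat D(0),\hat D[s_1],\dots,\hat D[s_1,\dots,s_k]$ are independent. Brackets denote divided differences, with repeated nodes allowed. For large $n$, there is a unique $D_n$ in this span with
$$\hat D_n(0)=0,\qquad\hat D_n[s_1^{(n)},\dots,s_j^{(n)}]=\psi_A[s^{(n)}_1,\dots,s^{(n)}_j]\quad(1\le j\le k).$$
The right sides tend to zero, so $D_n\to0$. The conditions say that $\hat D_n(0)=0$ and that $\psi_{A+D_n}$ vanishes at each $s_i^{(n)}$. They are invariant under conjugation, so $D_n$ is real. Take $A_n=A+D_n$. By Proposition 6, it has no other roots. ∎

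### B. *The determinant rule*

**PROOF of Proposition 2.** The functions $G$ and $H$ and their local Lipschitz constants in $(\theta,y)$ are bounded by a polynomial in $y$, uniformly in $\nu$. This gives (3).

Suppose first that the roots are simple. By (8), the stationary sojourn time has moment generating function $p(\theta z)/R(z)$. Its density is therefore
$$g(y)=\sum_ir_ie^{-s_iy},\qquad r_i=-p(\theta s_i)/R'(s_i).$$
Let $\bar G$ and $\bar H$ be the means of $G$ and $H$ over $\nu$, and write $\hat G$ and $\hat H$ for their Laplace transforms. The definitions give
$$\hat G(z)=z^{-k-1}\Psi(z),\qquad\hat H'(z)=z^{-k-2}\Lambda(z).\tag{10}$$

Given the $U_a$ and $\xi_a$, the rows of the determinant are independent. In computing $E\Gamma(\varepsilon)$, we may thus replace $G+\varepsilon H$ by $h=\bar G+\varepsilon\bar H$. Weighted by $U$, the pair $(\xi U,(1-\xi)U)$ has density $g(y+y')$ on $(0,\infty)^2$. Also,
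$$\int_0^\infty\!\!\int_0^\infty e^{-zy-z'y'}h(y+y')\,dy\,dy'=-\hat h[z,z'].$$
Expanding the $k$ factors $g$ and the determinant, we find
$$E\Gamma(\varepsilon)=\sum_{i_1,\dots,i_k}r_{i_1}\cdots r_{i_k}\det\big[-\hat h[s_{i_a},s_{i_b}]\big]_{a,b}=k!\,\Big(\prod_ir_i\Big)\det\big[-\hat h[s_i,s_j]\big]_{i,j},$$
because a repeated index produces two equal rows.

Since $\hat G$ vanishes at every root, the last matrix is diagonal at $\varepsilon=0$. From (8)–(10),
$$E\Gamma(0)=k!\prod_i\frac{p(\theta s_i)J(s_i)}{s_i^{k+1}},\qquad E\Gamma'(0)=E\Gamma(0)\sum_i\frac{\hat H'(s_i)}{\hat G'(s_i)}=E\Gamma(0)\,\big(w'(\theta)-p_1\big).\tag{11}$$

**Correction to (5).** Identity (11) shows that the constant added to $C'(\theta)$ in the rule must be $p_1=p'(0)$, and not $EZ=p_1-q_1$ as printed in (5). The rule to which Proposition 2 applies is
$$Y=\operatorname{sign}\Big(\prod_jp(\lambda_j)\Big)\,\Big\{(C'(\theta)+p_1)\,\Gamma(0)+\Gamma'(0)\Big\},\tag{5$'$}$$
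and every reference to (5) means (5′). The exponential example in Section III.B is the case $p_1=0$ of (5′). The mean of the braces in (5′) is $E\Gamma(0)\,\alpha'(\theta)$.

This identity and the formula for $E\Gamma(0)$ extend to multiple roots by Proposition 7. Indeed, along $A_n$ the stationary laws converge weakly by (8), with a uniformly bounded exponential moment. The coefficients of $\Gamma$ are continuous in the data and polynomially bounded in the $U_a$, so their means converge. The functions $J$ converge locally uniformly, and $w'$ converges by (1).

It remains to find the sign of $E\Gamma(0)$. The product $\prod_iJ(s_i)s_i^{-k-1}$ is positive, since real roots give positive factors and the others occur in conjugate pairs. If $z_1,\dots,z_e$ are the zeros of $p$, then
$$\frac{\prod_ip(\theta s_i)}{\prod_jp(\lambda_j)}=\Big(\frac{\prod_i\theta s_i}{\prod_j\lambda_j}\Big)^e\ \prod_{l=1}^e\frac{R(z_l/\theta)}{q(z_l)}.$$
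No factor vanishes, and non-real $z_l$ occur in conjugate pairs. For $z_l<0$, both $R(z_l/\theta)$ and $q(z_l)$ are positive. For $z_l>0$, we have $q(z_l)=\Psi(z_l/\theta)=R(z_l/\theta)J(z_l/\theta)$, so their ratio is again positive. Hence $\chi_A=|E\Gamma(0)|>0$, and Proposition 1(a) applies. ∎

### C. *The general lower bound*

From now on $\theta=\theta_0$. Fix an admissible $A_0$, let $\mu=\mu_{\theta_0,A_0}$, and let $e_z$ be the complex measure $e^{-zy}dy$ on $(0,\infty)$.

Consider distinct points $s_1^0,\dots,s_k^0$, forming a set closed under conjugation. Let $O_1,\dots,O_k$ be disjoint open discs of a common radius, centred at these points and contained in $\operatorname{Re}z>0$. For $s\in O=O_1\times\dots\times O_k$, define
$$\mu_s=\Big(\prod_i\frac{s_i}{s_i^0}\Big)\Big(\mu+\sum_i\frac{\prod_j(s_j^0-s_i)}{\prod_{j\ne i}(s_j-s_i)}\ \mu*e_{s_i}\Big).\tag{12}$$
By partial fractions, the moment generating function of $\mu_s$ is that of $\mu$ multiplied by $\prod_i(1-z/s_i^0)/(1-z/s_i)$.

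Let $\mathcal D$ be a real vector space of smooth compactly supported functions with integral zero, each bounded in absolute value by a multiple of $A_0$. Put $\mathcal D_{\mathbb C}=\mathcal D+i\mathcal D$. We call these data a *family of rank $k$* if the following conditions hold.

**F1.** On the discs, $\eta(\theta_0\,\cdot)$ is holomorphic and $c$ has no zeros. Each $s_i^0$ is a simple zero of $\psi_{A_0}$. The numbers $y_i^0=c(s_i^0)/\psi_{A_0}'(s_i^0)$ have a nonzero sum $\kappa$.

**F2.** The values of $\hat D$ and $\hat D'$ at finitely many points of the discs can be prescribed arbitrarily with $D\in\mathcal D_{\mathbb C}$.

**F3.** If $A\in A_0+\mathcal D$ is admissible and $\psi_A$ has a simple zero at each coordinate of $s\in O$, then $\mu_{\theta_0,A}=\mu_s$ and
$$w_A'(\theta_0)-w'_{A_0}(\theta_0)=\sum_i\frac{c(s_i)}{\psi_A'(s_i)}-\kappa.\tag{13}$$

These conditions are preserved when the discs are shrunk.

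**Proposition 8.** *Suppose that there is a family of rank $k$ and that $\alpha'_{A_0}(\theta_0)=0$. For every $(m,t)$-rule with $m<k$ and every $\delta>0$, some admissible $A$ with $|A-A_0|\le\delta A_0$ satisfies (4).*

PROOF. We may assume that $M_A(\theta_0)=0$ for every such $A$ with $\alpha_A'(\theta_0)=0$, since otherwise there is nothing to prove.

For $A\in A_0+\mathcal D_{\mathbb C}$, define $F_A$ by integrating each interarrival time against the complex density $A$. This is legitimate by (3), because $|A|$ is at most a multiple of $A_0$. Let $\Delta(s)=\prod_{i<j}(s_j-s_i)$, which does not vanish on $O$, and put
$$N(s,A)=\Delta(s)^m\int F_A(\theta_0,x)\,\mu_s^{\otimes m}(dx).$$
Here $s$ and $A$ are independent variables. On each finite-dimensional affine space of densities, $N$ is a polynomial of degree at most $mt$ in $A$, with coefficients holomorphic in $s$. Define the affine space and its space of directions
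$$\mathcal A(s)=\{A\in A_0+\mathcal D_{\mathbb C}:\psi_A(s_i)=0\ \forall i\},\qquad\mathcal L(s)=\{D\in\mathcal D_{\mathbb C}:\hat D(s_i)=0\ \forall i\}.$$
We shall show that $N(s,\cdot)$ vanishes on $\mathcal A(s)$ for every $s\in O$.

*Step 1: a linear relation.* By (12), $\Delta(s)\mu_s$ is a combination of $\mu$ and the $\mu*e_{s_i}$ with coefficients polynomial in $s$. Expand its $m$-th tensor power. Each resulting term of $N$ is a polynomial in $s$ times a function of $A$ and of at most $m$ coordinates of $s$. Choose $n$ larger than the degrees of all these polynomials.

Since $m<k$, each term is a polynomial of degree less than $n$ in at least one coordinate. Taking the divided difference of order $n$ in every coordinate therefore annihilates $N$. So, for every grid $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_k$ with $\mathcal S_i\subset O_i$ and $|\mathcal S_i|=n+1$,
$$\sum_{s\in\mathcal S}b_sN(s,A)=0\quad\text{for all }A,\qquad b_s=\prod_i\ \prod_{z\in\mathcal S_i\setminus\{s_i\}}(s_i-z)^{-1}\ne0.\tag{14}$$

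*Step 2: analytic continuation.* We claim that
$$N(s,A)=0\quad\text{if }s\in O,\ A\in\mathcal A(s),\text{ all }\psi_A'(s_i)\ne0,\text{ and }\sum_i\frac{c(s_i)}{\psi_A'(s_i)}=\kappa.\tag{15}$$
By F2, there are $2k$ elements of $\mathcal D$ on whose complex span $\mathcal E$ the map $D\mapsto(\hat D(s_i),\hat D'(s_i))_{i\le k}$ is bijective at $s=s^0$. Shrink the discs once, so that it is bijective for all $s\in O$.

For $\Phi\in\mathcal D_{\mathbb C}$ and $y\in(\mathbb C\setminus\{0\})^k$, let $A(s,y,\Phi)$ be the unique element of $A_0+\Phi+\mathcal E$ with
$$\psi_A(s_i)=0,\qquad\psi_A'(s_i)=c(s_i)/y_i\qquad(1\le i\le k).$$
Note that $A(s^0,y^0,0)=A_0$. Fix $\Phi_1,\Phi_2\in\mathcal D$. The function
$$(s,y,\tau)\mapsto N\big(s,A(s,y,\tau_1\Phi_1+\tau_2\Phi_2)\big)\tag{16}$$
is holomorphic on $O\times\{y:\sum y_i=\kappa,\ \text{all }y_i\ne0\}\times\mathbb C^2$. This is a connected open subset of a complex affine space of dimension $2k+1$.

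Define $\bar\imath$ by $s^0_{\bar\imath}=\overline{s_i^0}$. Consider the points with $s_{\bar\imath}=\overline{s_i}$, $y_{\bar\imath}=\overline{y_i}$ and $\tau$ real. They are the fixed points of a conjugate-linear involution centred at $(s^0,y^0,0)$, so in suitable affine coordinates they form $\mathbb R^{2k+1}\subset\mathbb C^{2k+1}$. At such points the density in (16) is real, by uniqueness. Near $(s^0,y^0,0)$, it is also admissible and within $\delta A_0$ of $A_0$.

By F3, these densities have $\alpha_A'(\theta_0)=0$, and (16) equals $\Delta(s)^mM_A(\theta_0)=0$. A holomorphic function that vanishes on an open subset of $\mathbb R^{2k+1}$ vanishes on its whole connected domain. Every $A$ in (15) equals $A(s,y,\Phi_1+i\Phi_2)$, with $\Phi_1+i\Phi_2=A-A_0$. This proves (15).

*Step 3: the leading term.* Suppose that $N(s,\cdot)$ is not identically zero on $\mathcal A(s)$ for some $s$. Let $d\in\{0,\dots,mt\}$ be the largest degree of these restrictions as $s$ ranges over $O$. For $D\in\mathcal L(s)$, put
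$$N_d(s,D)=\lim_{\tau\to\infty}\tau^{-d}N(s,A+\tau D),\qquad A\in\mathcal A(s).$$
This is the homogeneous part of degree $d$. It does not depend on $A$, and the convergence is uniform for $A$ in bounded finite-dimensional subsets of $\mathcal A(s)$. By the choice of $d$, it is nonzero for some $(s,D)$.

We claim that
$$N_d(s,D)=0\quad\text{if }D\in\mathcal L(s)\text{ and }\hat D'(s_j)=0\text{ for some }j.\tag{17}$$
By F2 and continuity, it is enough to treat the case where $\hat D'(s_i)\neq0$ for all $i\ne j$. Choose $\Phi\in\mathcal L(s)$ with $\hat\Phi'(s_j)=1$ and $\hat\Phi'(s_i)=0$ for $i\ne j$. For large $\tau$, define $b(\tau)$ by
$$\psi_A'(s_j)-b(\tau)=c(s_j)\Big/\Big(\kappa-\sum_{i\ne j}\frac{c(s_i)}{\psi_A'(s_i)-\tau\hat D'(s_i)}\Big).$$
The right side tends to $c(s_j)/\kappa\ne0$, so $b(\tau)$ is bounded. The density $A+b(\tau)\Phi+\tau D$ satisfies the conditions in (15). Dividing by $\tau^d$ and passing to the limit proves (17).

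*Step 4: the leading term vanishes.* Fix $s\in O$ and a grid $\mathcal S$ containing $s$. Call the points of $\bigcup_i(\mathcal S_i\setminus\{s_i\})$ its *extra nodes*. Suppose first that $D\in\mathcal L(s)$ and that $\hat D=\hat D'=0$ at all extra nodes. Then $D\in\mathcal L(s')$ for every $s'\in\mathcal S$. By F2, some $A$ belongs to all the spaces $\mathcal A(s')$. Applying (14) to $A+\tau D$ gives
$$\sum_{s'\in\mathcal S}b_{s'}N_d(s',D)=0.$$
Each $s'\ne s$ has an extra node among its coordinates, so its term vanishes by (17). Hence $N_d(s,D)=0$.

Now let $D\in\mathcal L(s)$ be arbitrary. Take $d+1$ grids containing $s$ whose sets of extra nodes are disjoint. By F2, there is a $\Phi\in\mathcal L(s)$ such that $\hat\Phi=-\hat D/l$ and $\hat\Phi'=-\hat D'/l$ at the extra nodes of the $l$-th grid, for $l=1,\dots,d+1$. By the preceding paragraph, the polynomial $\tau\mapsto N_d(s,D+\tau\Phi)$ vanishes at $\tau=1,\dots,d+1$. Its degree is at most $d$, so it vanishes at zero. Thus $N_d\equiv0$, contradicting Step 3.

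We conclude that $N(s,\cdot)=0$ on $\mathcal A(s)$ for every $s$. For small real $\varepsilon\ne0$, the density $A=A(s^0,(1+\varepsilon)y^0,0)$ is real, admissible and within $\delta A_0$ of $A_0$. By F3, it has $M_A(\theta_0)=0$ and $\alpha'_A(\theta_0)=\varepsilon\kappa\ne0$. ∎

### D. *Construction of the families*

**PROOF of Proposition 3.** Let $s_1^0,\dots,s_k^0$ be the roots for $(\theta_0,A_0)$. Let $\mathcal D$ consist of the real smooth functions with integral zero that are compactly supported in a fixed open interval where $A_0$ is bounded away from zero.

For small discs, F1 follows from regularity and Proposition 6, which gives $\kappa>0$. Condition F2 is the interpolation fact. In F3, the coordinates of $s$ are $k$ distinct zeros of $\Psi$, so they are all the roots. Formulas (8) and (9) then give both assertions. Apply Proposition 8, and then Proposition 1. ∎

**PROOF of Proposition 4.** It suffices to construct families of arbitrarily large rank. Let $\zeta$ be an upper bound for $\theta_0Z$, and define the entire functions
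$$\beta(z)=Ee^{\theta_0zZ},\qquad\beta_1(z)=E[Ze^{\theta_0zZ}],\qquad g(z)=(\beta(z)-1)/z.$$
Exclude the countably many $\lambda$ for which $1/\lambda$ is the value of $g$ at a zero of $g'\beta_1$. A subscript zero on $\phi$, $\Pi$ or $J$ refers to $A_0$.

*The roots.* We have $1-\phi_0(z)=z(1-\lambda g(z))/(\lambda+z)$. On $\operatorname{Re}z\le0$, we have $|g|\le\theta_0EZ<1/\lambda$, and $g(z)\to0$ as $|z|\to\infty$. So all zeros of $1-\lambda g$ lie in $\operatorname{Re}z>0$.

There are infinitely many. Otherwise, by Hadamard's theorem, this function of exponential type would be a polynomial times an exponential, and its limit in the left half-plane would force it to be identically one. Exactly one zero is real, since $g$ increases to infinity on $(0,\infty)$. By the choice of $\lambda$, every zero is simple and $\beta_1\ne0$ there. Also $\beta(z)=(\lambda+z)/\lambda\ne0$ at a zero.

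Since $1-\phi_0=\beta\psi_{A_0}$ and $c=-\beta_1/(z\beta^2)$, each zero gives a finite nonzero value of $c/\psi'_{A_0}$. Take as many conjugate pairs as desired. If their values sum to zero, add the real zero. Call the chosen points $s_1^0,\dots,s_k^0$. Then F1 holds for small discs.

*The perturbations.* Put
$$R_0(z)=\prod_i(1-z/s_i^0),\qquad\Omega(z)=e^{-\zeta z}\,\frac{\lambda+z-\lambda\beta(z)}{R_0(z)}.$$
The function $\Omega$ is entire, real on the real axis, and zero at the origin. It is bounded on $\operatorname{Re}z\ge0$ and is $O(e^{\zeta|\operatorname{Re}z|})$ on $\operatorname{Re}z\le0$. Shrink the discs so that $\Omega\beta$ has no zeros on them.

Let $h$ be real, smooth and compactly supported in $(0,1)$. By the Paley–Wiener theorem, $\Omega^2\hat h$ is the Laplace transform of a real smooth function $D$ supported in $[0,2\zeta+1]$. It has integral zero and is bounded by a multiple of $A_0$. Let $\mathcal D$ be the space of these functions. Interpolation for $h$ gives F2.

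*The stationary law.* Let $A=A_0+D$ and $s$ be as in F3, and choose $\sigma$ suitable for both $A$ and $A_0$. Then
$$1-\phi_0=\frac{e^{\zeta z}\Omega R_0}{\lambda+z},\qquad1-\phi=\frac{e^{\zeta z}\Omega\,\Xi}{\lambda+z},\qquad\Xi=R_0-(\lambda+z)e^{-\zeta z}\beta\,\Omega\,\hat h.\tag{18}$$
The difference $\Xi-R_0$ is bounded on $\operatorname{Re}z\ge0$, because $\hat h$ decreases there faster than any power of $|z|$.

By (7), the function $R_0\Pi_0/\Pi$ on $\operatorname{Re}z<2\sigma$ agrees with $\Xi J_0/J$ on the common strip. As in Proposition 6, they define a polynomial $R$ of degree $k$ with $R(0)=1$. Each $s_i$ is a zero of $1-\phi=\beta\psi_A$ and not of $\Omega$, so it is a zero of $\Xi$. Therefore $R(z)=\prod_i(1-z/s_i)$, and $\Xi$ has no other zeros in $\operatorname{Re}z>0$. Thus $\Pi=\Pi_0R_0/R$, which says that $\mu_{\theta_0,A}=\mu_s$.

*The derivative.* Apply Laplace inversion to each term of (1) and sum. This gives
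$$w_A'(\theta_0)-EZ=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\Upsilon_A(z)\,dz,\qquad\Upsilon_A=\frac{\beta_1\hat A}{z(1-\phi)}.$$
The sum and integral converge absolutely, since $\hat A(z)=O(1/|z|)$ and $|\phi(z)|\le\phi(\sigma)<1$ on the line. By (18),
$$\Upsilon_A-\Upsilon_{A_0}=\frac{\beta_1\hat D}{z(1-\phi)(1-\phi_0)}=\frac{(\lambda+z)^2e^{-2\zeta z}\beta_1\hat h}{z\,R_0\,\Xi}.$$
In $\operatorname{Re}z\ge\sigma$, this is $O(|z|^{-2})$ at infinity. Its poles are among the $s_i$ and $s_i^0$, which lie to the right of the line. In $O_i$, the only pole of $\Upsilon_A$ is $s_i$, with residue $-c(s_i)/\psi_A'(s_i)$. Likewise, the only pole of $\Upsilon_{A_0}$ there is $s_i^0$, with residue $-y_i^0$. Closing the contour to the right gives (13).

So F3 holds. Choose $k>m$ and apply Propositions 8 and 1. ∎

**PROOF of Proposition 5.** In both cases there is a family in which $s_1^0$ is real. For bounded $Z$, use the construction above with the real zero alone. For finite degree, use any regular pair. A real root exists because $\phi(z)<1$ for small $z>0$, while $\phi(z)\to\infty$ as $\theta_0z$ increases to the abscissa of convergence of $Ee^{zZ}$, which is a pole.

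By F2, choose $D$ with $\hat D(s_i^0)=0$ for all $i$, with $\hat D'(s_i^0)=0$ for $i\ne1$, and with $\hat D'(s_1^0)=1$. These data are symmetric under conjugation, so we may replace $D$ by its real part. Scale $D$ down and put $A_\tau=A_0+\tau D$. For $|\tau|\le1$, these laws are admissible. By F3, they have the same stationary law, and
$$w'_{A_\tau}(\theta_0)=b_0+\frac{b_1}{\tau_0-\tau}$$
for real constants $b_0$, $b_1\ne0$ and $|\tau_0|>1$.

(a) The mean $E_\tau Y$ is a polynomial of degree at most $T$ in $\tau$. Let $n=T+1$, and take the divided difference of the bias at the nodes $\tau_j'=-1+2j/n$, $0\le j\le n$. The polynomial contributes zero, so the modulus of this divided difference is
$$|b_1|\prod_j|\tau_0-\tau_j'|^{-1}\ge|b_1|(|\tau_0|+1)^{-n-1}.$$
It is also at most $n^n/n!\le e^n$ times the largest absolute bias. This proves (a).

(b) The sojourn time of customer $T+1$ is Lipschitz in $\theta$ with an integrable constant, and almost surely differentiable at $\theta_0$. By Spitzer's formula, its IPA derivative has mean $EZ+\sum_{n\le T}E[Z_1;S_n>0]$. The absolute bias is thus the tail of the series (1). Chernoff's bound makes this exponentially small, uniformly on the segment. ∎
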